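# Exact Sampled-Data Controller Synthesis for Dissipativity with Output-Concave, Possibly Singular Quadratic Supply Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we will give necessary and sufficient conditions for the existence of a linear time-invariant digital controller, of any finite order, that makes a periodically sampled linear plant exponentially stable and dissipative. The supply functions are quadratic and concave in the performance output, and storage functions are nonnegative and locally bounded. The conditions consist of a finite test on the flow dynamics, a detectability test and one finite system of nonstrict linear matrix inequalities. Any solution yields a controller whose order is at most that of the plant with its hold device. This strengthens the sufficient condition of Spin and Donkers (2023): no strictness margin is needed, and the supply may be singular in the disturbance, as it is for passivity without direct feedthrough. As an application, we will determine in closed form when a fully actuated mass-spring-damper system can be made passive and stable from position samples through a zero-order hold.

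## 1 Introduction

A digital controller receives information only at the sampling instants, while the plant exchanges energy with its environment at all times. Properties such as passivity therefore depend on the behaviour between samples, and they can be lost when a continuous-time design is discretized. Sampled-data control avoids this by including the sampler and the hold device in the design model.

For strict $\mathcal H_\infty$ bounds, the design problem was solved exactly by lifting (Bamieh and Pearson 1992, Chen and Francis 1995). Another approach models the loop as a linear periodic jump-flow (LPJF) system. This leads to Riccati equations with jumps (Sivashankar and Khargonekar 1994) or to differential linear matrix inequalities (Holicki and Scherer 2019, Geromel 2023). Recently, Briat (2026) characterized dissipativity of impulsive systems through generalized Riccati differential equations and differential inequalities. These conditions have a matrix function of time as their unknown. Under a regularity assumption, a Hamiltonian matrix exponential eliminates this function and leaves a finite linear matrix inequality (LMI), see Heemels et al. (2013) and Dreef and Donkers (2021).

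The result closest to ours is Theorem 3.2 of Spin and Donkers (2023), which gives such an LMI for output-feedback synthesis with quadratic supply functions that are concave in the output. It has three restrictions.

1. The weight $M_2$ of the continuous-time disturbance in the supply must be positive definite. This excludes passivity from force to velocity, where $M_2=0$. Their teleoperation example perturbs the feedthrough matrix because of this assumption.
2. A block of the Hamiltonian exponential is assumed to be invertible on the whole sampling interval.
3. The LMI is strict and only sufficient. Strictness matters for passivity, since a constant force does no net work over a periodic motion.

Sampled-data passivity has also been studied in the frequency domain (Colgate and Schenkel 1997, Fardad and Bamieh 2004), and Fardad and Bamieh (2009) give an exact frequency-domain criterion for single-input single-output loops. To our knowledge, no finite and exact synthesis condition is available for the singular multivariable problem.

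In this paper, we remove all three restrictions. We keep periodic sampling and concavity in the output, and we consider nonnegative, locally bounded storage functions. Theorem 3.2 then decides whether any finite-order linear time-invariant controller achieves dissipativity and exponential stability. We first compute the least supply needed to connect two states over one sampling interval. This gives an equivalent discrete-time plant with the same free dynamics. We then linearize the nonstrict synthesis problem without inverting the storage matrix, and impose stability by a further LMI that adds no conservatism.

Several ingredients are classical. The reduction of the singular flow uses the transformation of Goh (1966), iterated as in Clements and Anderson (1978). The change of variables adapts that of Scherer et al. (1997) and Masubuchi et al. (1998). Stable zeros were removed from $\mathcal H_\infty$ LMIs by Waki and Sebe (2016) and Waki et al. (2019). The stability LMI is modelled on the description of the numerical radius by Ando (1973).

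**Nomenclature.** The pseudoinverse of $A$ is $A^\dagger$, and $\star$ denotes a block fixed by symmetry. For $P\succeq0$, we write $\|x\|_P^2=x^\top Px$. Stacked vectors are written $(a,b)$. A matrix is Schur if its eigenvalues lie in the open unit disc. Empty matrices are allowed, and an empty square matrix counts as positive definite.

## 2 Generalized Plant Formulation

Let $h>0$ and $t_k=kh$ for $k=0,1,\dots$. As in Spin and Donkers (2023), the state of the (generalized) hold device is included in the plant state $x\in\mathbb R^n$. The plant is

$$
\begin{aligned}
\dot x(t)&=A_cx(t)+B_cw_c(t),\qquad t\in(t_k,t_{k+1}],\\
x(t_k^+)&=A_dx(t_k)+B_dw_d[k]+B_uu[k],\\
z_c(t)&=C_cx(t)+D_cw_c(t),\\
z_d[k]&=C_dx(t_k)+D_dw_d[k]+D_uu[k],\\
y[k]&=C_yx(t_k)+D_yw_d[k].
\end{aligned}\tag{1}
$$

Here $w_c$ and $w_d$ are disturbances, with $w_c$ locally square integrable, $z_c$ and $z_d$ are performance outputs, $u$ is the control input and $y$ is the measurement. By deleting redundant measurements, we may take $[C_y\ \ D_y]$ to have full row rank.

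A controller has a state $x^c$ of any finite dimension, which is constant during flow and satisfies

$$
x^c(t_k^+)=A^cx^c(t_k)+B^cy[k],\qquad u[k]=C^cx^c(t_k)+D^cy[k].\tag{2}
$$

The closed loop is an LPJF system with state $\xi=(x,x^c)$. It is globally exponentially stable (GES) if there are $c,\rho>0$ such that $\|\xi(t)\|\le ce^{-\rho t}\|\xi(0)\|$ for all solutions with zero disturbances. The supply functions are

$$
s_i=w_i^\top Q_iw_i+2w_i^\top S_iz_i+z_i^\top R_iz_i,\qquad R_i\preceq0,\qquad i\in\{c,d\},\tag{3}
$$

with $Q_i$ symmetric. We factor $R_d=-E_d^\top E_d$. The sign condition in (3) is also made in Lemma 3.1 of Spin and Donkers (2023). It implies that zero disturbances give a nonpositive supply.

## 3 Stability & Dissipativity without Regularity

In this section, we will eliminate the intersample behaviour, derive an exact analysis result and then turn to synthesis. We use dissipativity in the sense of Willems (1972).

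**Definition 3.1.** The closed loop is *dissipative* with respect to (3) if there is a storage function $S(\xi,t)\ge0$, bounded on bounded sets, such that

$$
S(\xi(t'),t')\le S(\xi(t),t)+\int_t^{t'}s_c+\sum_{t\le t_k<t'}s_d[k]\tag{4}
$$

for all $0\le t\le t'$, all states $\xi(t)$ and all disturbances.

Spin and Donkers do not include nonnegativity and local boundedness in their definition, but the storage functions they construct have both properties. We do not assume that $S$ is quadratic, periodic or continuous.

We will repeatedly use an elementary fact.

**(Q)** *Let $q$ be a quadratic form on $\mathbb R^p\times\mathcal F$, where $\mathcal F$ is a real vector space. If $g(e)=\sup_fq(e,f)$ is finite somewhere, then the set where it is finite is a subspace, on which $g$ is a quadratic form.*

Indeed, $q(e,f)=q(e,0)+2\ell_e(f)-|f|^2$, where $\ell_e$ is linear in $e$ and $|\cdot|$ is the seminorm of a semi-inner product. Thus $g(e)$ is finite exactly when $\ell_e$ is bounded for this seminorm, and then $g(e)=q(e,0)+|\ell_e|_*^2$, with $|\cdot|_*$ the dual Hilbert norm.

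### 3.1 Singular Quadratic Supply Functions

By a *flow* we mean a system $\dot x=Ax+Bw$ on $[0,h]$ together with a quadratic form

$$
s(x,w)=x^\top M_1x+2x^\top M_3w+w^\top M_2w.
$$

The *plant flow* is $(A_c,B_c,s_c)$, for which $M_2=Q_c+S_cD_c+D_c^\top S_c^\top+D_c^\top R_cD_c$. For any flow, define

$$
J(a,b)=\inf\Big\{\int_0^hs(x,w)\,dt:\ x(0)=a,\ x(h)=b\Big\},\tag{5}
$$

with $\inf\emptyset=+\infty$. We call the flow *admissible* if $\inf_bJ(a,b)>-\infty$ for every $a$, and *regular* if $M_2\succ0$.

For a flow that is not regular, let $N$ be a basis matrix of $\ker M_2$, and put $G=M_3N$ and $\Lambda=G^\top BN$. Consider the conditions

$$
M_2\succeq0,\qquad\Lambda=\Lambda^\top\succeq0,\qquad\ker\Lambda\subseteq\ker G.\tag{6}
$$

If they hold, we construct a *reduced flow* as follows. The matrix $\Sigma_1=G\Lambda^\dagger G^\top\succeq0$ satisfies $\Sigma_1BN=G$. Write $w=N_1w_1+Nw_2$, where $N_1$ is a basis matrix of $\operatorname{im}M_2$. Choose state coordinates $(\eta,\zeta)$ with $\eta=\pi_1x$ and $\ker\pi_1=\operatorname{im}BN$. Then neither of the expressions

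$$
\dot\eta=\pi_1(Ax+Bw),\qquad\tilde s=s(x,w)-2x^\top\Sigma_1(Ax+Bw)\tag{7}
$$

depends on $w_2$. The reduced flow is (7), with state $\eta$ and input $(\zeta,w_1)$. Its function (5) is denoted by $\tilde J$.

**Lemma 3.1.** *A flow that is not regular is admissible if and only if (6) holds and the reduced flow is admissible. Whenever (6) holds,*

$$
J(a,b)=b^\top\Sigma_1b-a^\top\Sigma_1a+\tilde J(\pi_1a,\pi_1b).\tag{8}
$$

**Proof.** Suppose that the flow is admissible. By scaling, every trajectory with $x(0)=0$ has nonnegative total supply. An input equal to a constant $w$ on $[h-\delta,h]$ and zero before gives the supply $\delta w^\top M_2w+O(\delta^2)$. Hence $M_2\succeq0$.

Next, take a smooth curve $\phi$ on $[0,1]$ with $\phi(0)=0$. Start from $x(0)=a$, apply $w=0$ until time $h-\delta$, and then apply $w(h-\delta+\delta\theta)=\delta^{-1}N\dot\phi(\theta)$. On this last interval, $x=e^{Ah}a+BN\phi(\theta)+O(\delta)$. As $\delta\downarrow0$, the total supply tends to that of the free trajectory plus

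$$
2(e^{Ah}a)^\top G\phi(1)+2\int_0^1\dot\phi^\top\Lambda\phi\,d\theta.\tag{9}
$$

For each $a$, this must be bounded below in $\phi$. For closed curves, the integral scales quadratically and changes sign when the curve is reversed, so it vanishes. Circles in coordinate planes then give $\Lambda=\Lambda^\top$. Now (9) equals $2(e^{Ah}a)^\top Gc+c^\top\Lambda c$ with $c=\phi(1)$. Since $e^{Ah}a$ is arbitrary, (6) follows.

Assume from now on that (6) holds. Along a trajectory from $a$ to $b$,

$$
\int_0^hs=b^\top\Sigma_1b-a^\top\Sigma_1a+\int_0^h\tilde s.
$$

The input $w_2$ enters $\dot\zeta$ through a surjective matrix. These trajectories therefore give exactly those reduced trajectories from $\pi_1a$ to $\pi_1b$ in which $\zeta$ lies in the Sobolev space $H^1$ and has the end values prescribed by $a$ and $b$.

The inputs $(\zeta,w_1)$ that meet this restriction on $\zeta$ form a dense affine subspace $\mathcal U$ of $\mathcal L_2$. Let $\mathcal U_0$ be its direction space. The linear map from the input to its contribution to $\eta(h)$ is continuous and has finite rank. It thus maps the dense subspace $\mathcal U_0$ onto its whole range, and has a right inverse on that range with values in $\mathcal U_0$. Given any input that steers $\pi_1a$ to $\pi_1b$, we approximate it from $\mathcal U$ and correct the endpoint error with this right inverse. The corrected inputs converge in $\mathcal L_2$, and so do their supplies. This proves (8).

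Finally, $\Sigma_1(b-BN\Lambda^\dagger G^\top b)=0$, so the minimum of $b^\top\Sigma_1b$ for given $\pi_1b$ is zero. By (8),

$$
\inf_bJ(a,b)=-a^\top\Sigma_1a+\inf_\eta\tilde J(\pi_1a,\eta).
$$

As $\pi_1$ is surjective, one flow is admissible exactly when the other is. $\square$

If $BN\ne0$, the reduction lowers the state dimension. If $BN=0$, the reduced flow is regular. Hence, within $n+1$ steps, either (6) fails or a regular flow is reached.

For a regular flow, put $A_0=A-BM_2^{-1}M_3^\top$, $B_0=BM_2^{-1/2}$ and $M_0=M_1-M_3M_2^{-1}M_3^\top$, and let

$$
H=\begin{bmatrix}A_0&B_0B_0^\top\\M_0&-A_0^\top\end{bmatrix},\qquad
F(\tau)=e^{-H\tau}=\begin{bmatrix}F_{11}(\tau)&F_{12}(\tau)\\F_{21}(\tau)&F_{22}(\tau)\end{bmatrix}.
$$

Where $F_{11}$ is invertible, define $W=F_{21}F_{11}^{-1}$ and $\Psi=-F_{11}^{-1}F_{12}$. The next lemma is a form of the classical Jacobi condition. We include its proof because the reduced flows need not have a sign-definite $M_0$.

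**Lemma 3.2.** *A regular flow is admissible if and only if $F_{11}(\tau)$ is invertible for all $\tau\in[0,h]$. In that case, $\Psi$ is nondecreasing with $\Psi(0)=0$, and*

$$
J(a,b)=\|b-F_{11}^{-1}(h)a\|^2_{\Psi(h)^\dagger}-a^\top W(h)a\tag{10}
$$

*whenever $b$ is reachable from $a$ in time $h$.*

**Proof.** After an invertible feedback transformation, $\dot x=A_0x+B_0w$ and $s=x^\top M_0x+\|w\|^2$.

Suppose that the flow is admissible and that $F_{11}(\tau)b=0$. On $[h-\tau,h]$, set $(x_*,p)(t)=F(h-t)(b,0)$ and $w_*=B_0^\top p$. Since $x_*(h-\tau)=0$, the pair $(x_*,w_*)$ extends by zero to a trajectory on $[0,h]$. Every trajectory $(x,w)$ satisfies $\frac{d}{dt}p^\top x=x_*^\top M_0x+w_*^\top w$ on $[h-\tau,h]$, and $p(h)=0$. Therefore

$$
\int_0^h(x_*^\top M_0x+w_*^\top w)\,dt=-p(h-\tau)^\top x(h-\tau).
$$

In particular, $(x_*,w_*)$ has zero total supply. The supply of $(x,w)+\theta(x_*,w_*)$ is then affine in $\theta$, and admissibility forces its slope to vanish. Since $x(h-\tau)$ is arbitrary, $p(h-\tau)=0$. Thus $F(\tau)(b,0)=0$, so $b=0$.

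Conversely, let $F_{11}$ be invertible on $[0,h]$. As $F$ is symplectic, $W$ is symmetric and $F_{22}-F_{21}F_{11}^{-1}F_{12}=F_{11}^{-\top}$. Differentiation gives

$$
\frac{dW}{d\tau}=A_0^\top W+WA_0+WB_0B_0^\top W-M_0,\qquad
\frac{d\Psi}{d\tau}=F_{11}^{-1}B_0B_0^\top F_{11}^{-\top}.
$$

With the new input $\hat w=w-B_0^\top W(h-t)x$, we obtain $s=\frac{d}{dt}\big(x^\top W(h-t)x\big)+\|\hat w\|^2$. Moreover, $F_{11}(h-t)$ is a fundamental matrix for $A_0+B_0B_0^\top W(h-t)$. Hence

$$
\int_0^hs=\|\hat w\|_{\mathcal L_2}^2-a^\top W(h)a,\qquad
x(h)=F_{11}^{-1}(h)a+\int_0^hF_{11}^{-1}(h-t)B_0\hat w\,dt.
$$

This proves admissibility. The minimum-energy formula, with Gramian $\Psi(h)$, gives (10). $\square$

A doubling argument, as used for Riccati equations, makes this condition finite. If $F_{11}$ is invertible on $[0,\tau]$, then

$$
F_{11}(t+\tau)=F_{11}(t)\big(I-\Psi(t)W(\tau)\big)F_{11}(\tau),\qquad0\le t\le\tau.
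$$

The eigenvalues of $\Psi(t)W(\tau)$ are real. The positive part of the largest one is the maximum of $x^\top W(\tau)x$ over the ellipsoid $\{\Psi(t)^{1/2}e:\|e\|\le1\}$, so it is continuous, nondecreasing in $t$ and zero at $t=0$. Therefore $F_{11}$ is invertible on $[0,2\tau]$ if and only if all eigenvalues of $\Psi(\tau)W(\tau)$ are less than one. We can start from any $\tau=2^{-m}h$ with $\tau\|H\|<\ln2$, since then $\|F-I\|<1$ on $[0,\tau]$.

We call the successive checks of (6), followed by these $m$ eigenvalue checks, the *flow test*. By Lemmas 3.1 and 3.2, the plant flow passes this test if and only if it is admissible.

### 3.2 Quadratic Storage Functions

Suppose that the plant flow passes the test after $\ell$ reductions, with matrices $\Sigma_i$ and $\pi_i$. Put

$$
\pi=\pi_\ell\cdots\pi_1,\qquad
\Sigma=\sum_{i=1}^{\ell}(\pi_{i-1}\cdots\pi_1)^\top\Sigma_i(\pi_{i-1}\cdots\pi_1),
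$$

where empty products are identity matrices. Let $F$, $W$ and $\Psi$ belong to the final, regular flow. By (8) and (10), the plant flow satisfies

$$
J(a,b)=b^\top\Sigma b-a^\top\big(\Sigma+\pi^\top W(h)\pi\big)a+\|\pi b-F_{11}^{-1}(h)\pi a\|^2_{\Psi(h)^\dagger}\tag{11}
$$

whenever $b$ is reachable from $a$. These endpoints are $b=\Phi a+B_fv$, where $\Phi=e^{A_ch}$ and $B_f$ is a basis matrix of the controllable subspace of $(A_c,B_c)$. Zero input gives $J(a,\Phi a)\le0$. We can thus read off matrices $Q_f$, $S_f$ and $E_f$ from (11) such that

$$
j(a,v):=J(a,\Phi a+B_fv)=v^\top Q_fv+2v^\top S_fa-\|E_fa\|^2.\tag{12}
$$

We now form a discrete-time plant with state $x=x(t_k)$, next state $x'=x(t_{k+1})$, disturbance $w=(w_d,v)$ and outputs

$$
z_1=\big(S_dz_d,\ S_fx(t_k^+)\big),\qquad z_2=\big(E_dz_d,\ E_fx(t_k^+)\big).
$$

Substituting (1) gives

$$
x'=\bar Ax+\bar Bw+\bar B_uu,\qquad z_i=C_ix+D_iw+D_{iu}u,\qquad y=C_yx+\bar D_yw,\tag{13}
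$$

where $\bar A=\Phi A_d$, $\bar B=[\Phi B_d\ \ B_f]$, $\bar B_u=\Phi B_u$ and $\bar D_y=[D_y\ \ 0]$. With $Q=\operatorname{diag}(Q_d,Q_f)$, the infimal supply over one period is

$$
\sigma:=s_d+j(x(t_k^+),v)=w^\top Qw+2w^\top z_1-\|z_2\|^2.
$$

We write the interconnection of (13) and (2) as $\xi'=\mathcal A\xi+\mathcal Bw$, $z_i=\mathcal C_i\xi+\mathcal D_iw$. The variable $v$ measures the deviation from the *free* response. Consequently, $\mathcal A$ is the monodromy matrix of the sampled-data loop, which is GES if and only if $\mathcal A$ is Schur.

**Theorem 3.1.** *The closed loop (1), (2) is dissipative with respect to (3) if and only if the plant flow passes the flow test and there is a matrix $P\succeq0$ such that*

$$
\|\mathcal A\xi+\mathcal Bw\|_P^2\le\|\xi\|_P^2+\sigma\quad\text{for all }\xi,w,\tag{14a}
$$

$$
V_+(x,x^c):=\sup_v\big\{\|(\Phi x+B_fv,\,x^c)\|_P^2-j(x,v)\big\}<\infty\quad\text{for all }x,x^c.\tag{14b}
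$$

*In that case, there is a storage function that is quadratic in $\xi$ and $h$-periodic in $t$.*

**Proof.** Let $S$ be a storage function. Let $V_m(\xi)$ be the supremum, over all disturbances, of minus the total supply on $[0,t_m)$ from $\xi(0)=\xi$. By (4) and periodicity of the dynamics, $V_m(\xi)\le S(\xi,t_k)$ for every $k$. By (Q), each $V_m$ is quadratic. Appending a period of zero disturbances shows that $0=V_0\le V_1\le\cdots$. The limit is therefore of the form $\|\xi\|_P^2$ with $P\succeq0$.

For every trajectory, $V_m(\xi(h))\le V_{m+1}(\xi(0))+s_d[0]+\int_0^hs_c$. In the limit,

$$
\|\xi(h)\|_P^2\le\|\xi(0)\|_P^2+s_d[0]+\int_0^hs_c.\tag{15}
$$

Now consider a flow trajectory from an arbitrary state $\xi(0^+)=\xi_0$. For $0<\tau<h$, (4) gives

$$
\|\xi(h)\|_P^2-\int_\tau^hs_c\le S(\xi(h),h)-\int_\tau^hs_c\le S(\xi(\tau),\tau).
$$

Letting $\tau\downarrow0$ yields

$$
\|\xi(h)\|_P^2-\int_0^hs_c\le\sup\{S(\xi,t):\|\xi-\xi_0\|\le1,\ 0\le t\le h\}<\infty.
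$$

The bound does not depend on $w_c$. Hence the plant flow is admissible and (14b) holds. Taking the infimum in (15) over all $w_c$ with a given endpoint proves (14a).

Conversely, assume (14). For $\tau\in[0,h]$, let $V(\xi,\tau)$ be the supremum of $\|\xi(h)\|_P^2-\int_\tau^hs_c$ over flow trajectories with $\xi(\tau)=\xi$. Then $V(\xi,0)=V_+(\xi)$ and $V(\xi,h)=\|\xi\|_P^2$. Concatenating inputs shows that $V$ satisfies the dissipation inequality during flow. Using zero input before and after $\tau$, we find

$$
0\le V(\xi,\tau)\le V_+(e^{-A_c\tau}x,\,x^c).
$$

By (Q), $V$ is quadratic in $\xi$, with a matrix that is bounded in $\tau$. Inequality (14a) says that $V(\xi(t_k^+),0)\le V(\xi(t_k),h)+s_d[k]$. Thus $S(\xi,t)=V(\xi,t-t_k)$ for $t\in(t_k,t_{k+1}]$, with $S(\xi,0)=V(\xi,h)$, is a storage function. $\square$

### 3.3 Controller Synthesis

The usual linearizing transformation requires $P$ and its off-diagonal block to be invertible. In a nonstrict inequality this cannot be arranged by perturbation. We avoid it with a standard subspace from geometric control (Trentelman et al. 2001).

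Let $\mathcal V$ be the stabilizable output-nulling subspace of (13). It consists of the initial states from which, with $w=0$, some input gives $z_1\equiv0$, $z_2\equiv0$ and $x(t_k)\to0$. It can be computed by the invariant subspace algorithm and a spectral decomposition. There is a matrix $F_0$ such that

$$
(\bar A+\bar B_uF_0)\mathcal V\subseteq\mathcal V,\qquad(C_i+D_{iu}F_0)\mathcal V=0,\qquad(\bar A+\bar B_uF_0)|_{\mathcal V}\text{ is Schur}.\tag{16}
$$

Indeed, for $x\in\mathcal V$, the inputs that null the outputs and keep the next state in $\mathcal V$ form an affine set $F_1x+\operatorname{im}L_1$. The pair $(\bar A+\bar B_uF_1,\bar B_uL_1)$ on $\mathcal V$ can be steered asymptotically to zero from every state, so it is stabilizable.

Fix $T\in\mathbb R^{r\times n}$ of full row rank with $\ker T=\mathcal V$. The unknowns are:

- a matrix $X\in\mathbb R^{n\times r}$ such that $TX$ is symmetric;
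- symmetric matrices $Y$ and $Z$, of orders $n$ and $r+n$;
- matrices $\Gamma,\Theta,\Upsilon,\Omega$ of compatible sizes, and a scalar $\mu\ge1$.

The following matrices, with $i=1,2$, are affine in these unknowns:

$$
\mathbf P=\begin{bmatrix}TX&T\\T^\top&Y\end{bmatrix},\quad
\mathbf A=\begin{bmatrix}T(\bar AX+\bar B_u\Upsilon)&T(\bar A+\bar B_u\Omega C_y)\\\Gamma&Y\bar A+\Theta C_y\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}T(\bar B+\bar B_u\Omega\bar D_y)\\Y\bar B+\Theta\bar D_y\end{bmatrix},
$$

$$
\mathbf C_i=\begin{bmatrix}C_iX+D_{iu}\Upsilon&\ C_i+D_{iu}\Omega C_y\end{bmatrix},\qquad
\mathbf D_i=D_i+D_{iu}\Omega\bar D_y.
$$

We can now state the main result.

**Theorem 3.2.** *Consider the plant (1), any $h>0$, and any supply functions (3) with $R_c\preceq0$ and $R_d\preceq0$. The following statements are equivalent.*

*(i) Some controller (2), of any order, makes the closed loop GES and dissipative in the sense of Definition 3.1.*

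*(ii) The plant flow passes the flow test, $(\bar A,C_y)$ is detectable, and the following LMIs have a common solution:*

$$
\begin{bmatrix}
\mathbf P&\star&\star&\star\\
\mathbf C_1&Q+\mathbf D_1+\mathbf D_1^\top&\star&\star\\
\mathbf C_2&\mathbf D_2&I&\star\\
\mathbf A&\mathbf B&0&\mathbf P
\end{bmatrix}\succeq0,\tag{17a}
$$

$$
\begin{bmatrix}
\mathbf P+Z&\star&\star\\
\mathbf A&\mathbf P-Z&\star\\
\mathbf P&0&\mu I
\end{bmatrix}\succeq0,\tag{17b}
$$

$$
\begin{bmatrix}
\mu I&\star\\
S_f-B_f^\top Y\Phi&\ Q_f-B_f^\top YB_f
\end{bmatrix}\succeq0.\tag{17c}
$$

*(iii) Some controller (2) of order at most $n$ makes the closed loop GES and dissipative with a quadratic, $h$-periodic storage function.*

*Under (ii), every solution of (17) yields such a controller, namely the controllable part of (19) below.*

**Proof.** Clearly, (iii) implies (i).

*(i) implies (ii).* Theorem 3.1 gives the flow test and a matrix $P\succeq0$ satisfying (14). Detectability holds because $\mathcal A$ is Schur.

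Let $P\xi=0$. Then (14a) with $w=0$ gives $P\mathcal A\xi=0$ and $\mathcal C_2\xi=0$. For this $\xi$, inequality (14a) has no constant term, and its only term linear in $w$ is $2w^\top\mathcal C_1\xi$. Hence $\mathcal C_1\xi=0$. The free response from $\xi$ thus stays in $\ker P$, has zero outputs and tends to zero. So the plant component of $\xi$ lies in $\mathcal V$.

It follows that $[T\ \ 0]$ vanishes on $\ker P$, and hence $[T\ \ 0]=[X^\top\ \ U^\top]P$ for some $X$ and $U$. Let $[Y\ \ Y_c]$ be the first block row of $P$. Define

$$
\Pi=\begin{bmatrix}X&I\\U&0\end{bmatrix},\quad\text{so that}\quad\Pi^\top P=\begin{bmatrix}T&0\\Y&Y_c\end{bmatrix},
$$

and set

$$
\Omega=D^c,\quad\Upsilon=D^cC_yX+C^cU,\quad\Theta=Y\bar B_uD^c+Y_cB^c,\quad\Gamma=[Y\ \ Y_c]\,\mathcal A\begin{bmatrix}X\\U\end{bmatrix}.
$$

Multiplying out, and using the symmetry of $\Pi^\top P\Pi$, we find that $TX$ is symmetric and

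$$
\Pi^\top P\Pi=\mathbf P,\quad\Pi^\top P\mathcal A\Pi=\mathbf A,\quad\Pi^\top P\mathcal B=\mathbf B,\quad\mathcal C_i\Pi=\mathbf C_i,\quad\mathcal D_i=\mathbf D_i.\tag{18}
$$

With $\xi=\Pi\alpha$, the quadratic form of (17a) at $(\alpha,w,g,\beta)$ equals

$$
\|\xi\|_P^2+\sigma-\|\xi'\|_P^2+\|g+z_2\|^2+\|\Pi\beta+\xi'\|_P^2.
$$

This is nonnegative by (14a), which proves (17a).

For (17b), factor $P=L^\top L$ with $L$ of full row rank. Since $\ker P$ is $\mathcal A$-invariant, $L\mathcal A=A_oL$ for a Schur matrix $A_o$. By (14a), $\|A_o\|\le1$. Let $Z_o$ be the symmetric solution of $Z_o-A_o^\top Z_oA_o=I$, and consider

$$
\begin{bmatrix}I&A_o^\top\\A_o&I\end{bmatrix}+\varepsilon\begin{bmatrix}Z_o&0\\0&-Z_o\end{bmatrix}.
$$

The first matrix is positive semidefinite, and its null vectors have the form $(p,-A_op)$. At such a vector, the form of $\operatorname{diag}(Z_o,-Z_o)$ equals $\|p\|^2$. By Finsler's lemma, the sum is at least $\delta I$ for some $\varepsilon,\delta>0$. Multiply it by $\operatorname{diag}(L\Pi,L\Pi)$ on the right and by the transpose on the left. With $Z=\varepsilon\Pi^\top L^\top Z_oL\Pi$, (18) gives

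$$
\begin{bmatrix}\mathbf P+Z&\star\\\mathbf A&\mathbf P-Z\end{bmatrix}\succeq\delta\begin{bmatrix}\mathbf P&0\\0&\mathbf P\end{bmatrix}.
$$

For all large $\mu$ we have $\delta\mathbf P\succeq\mu^{-1}\mathbf P^2$, and a Schur complement gives (17b).

Finally, at $x^c=0$, the part of the expression in (14b) that depends on $v$ is

$$
-v^\top(Q_f-B_f^\top YB_f)v-2v^\top(S_f-B_f^\top Y\Phi)x.
$$

It is bounded above for every $x$ exactly when the first matrix in parentheses is positive semidefinite and its image contains that of the second. This is equivalent to (17c) for all large $\mu$.

*(ii) implies (iii).* By (17a), $\mathbf P\succeq0$. If $TXa=0$, this forces $T^\top a=0$, so $TX\succ0$. Define

$$
Y_0=T^\top(TX)^{-1}T,\qquad\Delta=Y-Y_0\succeq0,
$$

$$
\tilde K=\begin{bmatrix}\Gamma-Y_0(\bar AX+\bar B_u\Upsilon)&\ \Theta-Y_0\bar B_u\Omega\end{bmatrix},\qquad K=\Delta^\dagger\tilde K+K_0,
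$$

where $K_0$ satisfies $\Delta K_0=0$ and will be chosen in Step 2. Consider the controller with state $x^c\in\mathbb R^n$ given by

$$
\begin{aligned}
a&=(TX)^{-1}Tx^c,\qquad\nu=x^c-Xa,\qquad\tilde y=y-C_yx^c,\\
u&=\Upsilon a+F_0\nu+\Omega\tilde y,\\
(x^c)'&=\bar Ax^c+\bar B_uu-K\begin{bmatrix}a\\\tilde y\end{bmatrix}.
\end{aligned}\tag{19}
$$

Put $e=x-x^c$ and $\alpha=(a,e)$. Then $\nu\in\mathcal V$, and $(\alpha,\nu)$ is a system of coordinates for the closed loop. Directly from the definitions,

$$
\mathbf P\alpha=(Tx,\ Y_0x+\Delta e),\qquad
\ker\mathbf P=\{(-(TX)^{-1}Te,\ e):e\in\ker\Delta\}.\tag{20}
$$

*Step 1: the inequality (14a).* We have $\tilde y=C_ye+\bar D_yw$ and

$$
\begin{aligned}
x'&=(\bar AX+\bar B_u\Upsilon)a+(\bar A+\bar B_uF_0)\nu+\bar Ae+\bar Bw+\bar B_u\Omega\tilde y,\\
e'&=\bar Ae+\bar Bw+K\begin{bmatrix}a\\\tilde y\end{bmatrix}.
\end{aligned}\tag{21}
$$

By (16), $\nu$ affects neither $Tx'$ nor the outputs, and $z_i=\mathbf C_i\alpha+\mathbf D_iw$. Substituting (21) into (20) gives

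$$
\mathbf A\alpha+\mathbf Bw-\mathbf P\alpha'=(0,g),\qquad g=(I-\Delta\Delta^\dagger)\tilde K\begin{bmatrix}a\\\tilde y\end{bmatrix}\in\ker\Delta.
$$

Semidefiniteness in (17a) implies $\operatorname{im}[\mathbf A\ \ \mathbf B]\subseteq\operatorname{im}\mathbf P$. Thus $(0,g)$ is orthogonal to $(-(TX)^{-1}Tg,\,g)\in\ker\mathbf P$. This gives $g=0$, that is,

$$
\mathbf P\alpha'=\mathbf A\alpha+\mathbf Bw.\tag{22}
$$

Define $P\succeq0$ by $\|\xi\|_P^2=\alpha^\top\mathbf P\alpha$. Evaluating (17a) at $(\alpha,w,-z_2,-\alpha')$ and using (22) gives (14a).

*Step 2: stability.* Let $w=0$. Since $a'=(TX)^{-1}T(x'-e')$, equation (21) shows that $\alpha'=\mathcal A_1\alpha$ for some matrix $\mathcal A_1$. On the invariant subspace $\alpha=0$, the dynamics are $\nu'=(\bar A+\bar B_uF_0)\nu$, which are stable by (16). It remains to show that $\mathcal A_1$ is Schur.

Let $\mathcal A_1\alpha=\lambda\alpha$ for a complex vector $\alpha$, with $\lambda\ne0$ and $\mathbf P\alpha\ne0$. By (22), $\mathbf A\alpha=\lambda\mathbf P\alpha$. Take the Schur complement of $\mu I$ in (17b) and evaluate it at $(\alpha,-\lambda|\lambda|^{-1}\alpha)$. The terms with $Z$ cancel, leaving

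$$
2(1-|\lambda|)\,\alpha^*\mathbf P\alpha\ge\mu^{-1}\|\mathbf P\alpha\|^2>0.
$$

Hence $|\lambda|<1$.

Every other nonzero eigenvalue has an eigenvector in the complexification of $\ker\mathbf P$. By (17a), $\ker\mathbf P\subseteq\ker\mathbf A$, so (22) shows that $\ker\mathbf P$ is $\mathcal A_1$-invariant for every allowed $K_0$. Under the identification of $\ker\mathbf P$ with $\ker\Delta$ in (20), the restricted dynamics are

$$
e'=(A_1+K_0C_0)e,\qquad C_0=\begin{bmatrix}-(TX)^{-1}T\\C_y\end{bmatrix},\qquad A_1=\bar A+\Delta^\dagger\tilde KC_0.
$$

Taking $K_0=0$ shows that $A_1$ maps $\ker\Delta$ into itself. If $A_1e=\lambda e$ and $C_0e=0$ with $e\ne0$, then $\bar Ae=\lambda e$ and $C_ye=0$, so $|\lambda|<1$ by detectability. The pair $(A_1,C_0)$ restricted to $\ker\Delta$ is therefore detectable. We choose $K_0$, with columns in $\ker\Delta$, as a stabilizing output injection for this pair. Then $\mathcal A$ is Schur.

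*Step 3: the condition (14b).* For $x^c=0$ we have $\|\xi\|_P^2=x^\top Yx$. Hence (17c) shows that $V_+$ is finite on $\mathbb R^n\times\{0\}$. By (14a), it is also finite at every state that results from a jump. By (Q), the set where $V_+$ is finite is a subspace. Since $[C_y\ \ D_y]$ has full row rank, this subspace contains $\mathbb R^n\times\operatorname{im}[A^c\ \ B^c]$, where $A^c$ and $B^c$ are the matrices of (19).

Restrict the controller to the controllable subspace $\mathcal X\subseteq\operatorname{im}[A^c\ \ B^c]$ of $(A^c,B^c)$. The subspace $\mathbb R^n\times\mathcal X$ is invariant for all disturbances, so (14a) and stability are preserved. Now (14b) holds on the whole state space, and Theorem 3.1 gives (iii). $\square$

Condition (17b) cannot be omitted. Take a trivial flow and the jump dynamics $x'=x+u$, $y=x$, with $s_d=w_d^2-(w_d+u)^2$. Then $T=1$, and (17a) and (17c) hold with $X=Y=\Gamma=1$ and $\Theta=\Upsilon=\Omega=0$. However, $u$ cannot depend on $w_d$, so the supply is unbounded below unless $u=0$. No dissipative closed loop is therefore GES.

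Theorem 3.2 also limits what smooth nonlinear controllers can achieve. Suppose that a time-invariant controller, whose maps vanish and are differentiable at the origin, achieves GES with a storage function $0\le S\le c\|\xi\|^2$. Scale the initial state and the disturbances by $\theta$, divide the solution by $\theta$, and let $\theta\to0$. The linearized loop inherits the exponential estimate, and its total supply from any state $\xi$ is at least $-c\|\xi\|^2$. The supremum of minus the supply, over all disturbances and horizons, is then a storage function for the linearized loop. So (ii) holds.

### 3.4 Special Cases: Passivity and Gain Bounds

If $M_2\succ0$, no reduction takes place, and the flow test is the invertibility assumption of Spin and Donkers (2023). That assumption is thus necessary in the regular case, and finitely many eigenvalue checks decide it.

Passivity corresponds to $S_i=I$ and $Q_i=R_i=0$, so that $M_2=D_c+D_c^\top$. For $D_c=0$, the first instance of (6) reads

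$$
C_cB_c=(C_cB_c)^\top\succeq0,\qquad\ker C_cB_c\subseteq\ker C_c^\top.
$$

Theorem 3.2 applies to such plants without any change to the model.

For the gain bound $\gamma>0$, take $Q_i=\gamma^2I$, $S_i=0$ and $R_i=-I$. Condition (ii) then gives a stabilizing controller with $\mathcal H_\infty$ norm at most $\gamma$. Conversely, if a stabilizing controller has norm less than $\gamma$, its total supply from any state $\xi$ is at least $-c\|\xi\|^2$ for some $c$, so (ii) holds. The theorem thus gives the same optimal level as lifting.

## 4 Applications to Control Design

In this section, we will apply the results to two passivity problems with $M_2=0$. The first has a closed-form solution. The second shows that perturbing $M_2$ cannot replace the flow test.

### 4.1 Application to Haptic and Teleoperation Devices

Consider the fully actuated mechanical system

$$
M\ddot q+D\dot q+Kq=w_c+u_h,\qquad z_c=\dot q,\qquad y[k]=q(t_k),\tag{23}
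$$

with the zero-order hold $\dot u_h=0$, $u_h(t_k^+)=u[k]$, and the supplies $s_c=2w_c^\top\dot q$ and $s_d=0$. In this subsection, $M\succ0$, $D$ and $K$ are symmetric mass, damping and stiffness matrices. No sign is assumed for $D$ or $K$.

Under any stabilizing controller, a constant force produces an $h$-periodic solution with zero supply per period. A dissipation inequality with a positive margin in $w_c$ is therefore impossible.

**Proposition 4.1.** *Some controller (2) makes (23) GES and dissipative with respect to these supplies if and only if the following conditions hold:*

*(a) $D\succeq0$ and $2D+hK\succ0$;*

*(b) there are no $\phi\ne0$ and integer $l\ge1$ with $D\phi=0$ and $K\phi=(l\pi/h)^2M\phi$.*

*In that case, $u[k]=(K/2-D/h)\,y[k]$ is such a controller.*

**Proof.** For the state $(q,\dot q,u_h)$, the first reduction has $\Lambda=M^{-1}$ and $x^\top\Sigma_1x=\dot q^\top M\dot q$. The reduced flow has state $(q,u_h)$ and input $\dot q$. With $\delta=q(h)-q(0)$,

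$$
\int_0^hs_c=\big[\dot q^\top M\dot q+q^\top Kq\big]_0^h-2u_h^\top\delta+2\int_0^h\dot q^\top D\dot q\,dt.\tag{24}
$$

The reduced input weight is $2D$, so admissibility requires $D\succeq0$. For given $\delta$, the infimum of the last term is then $2\delta^\top D\delta/h$. By (8), $J$ has the quadratic part $\delta^\top(K+2D/h)\delta$ in $\delta$, and its linear part in $\delta$ is arbitrary because $u_h$ is. Hence admissibility is equivalent to (a).

If (b) fails, then $q(t)=\phi\sin(l\pi t/h)$, with zero hold and controller states, is a free solution for every controller. This excludes GES and completes the proof of necessity.

Now assume (a) and (b). Put $K_h=K/2+D/h\succ0$, so that the proposed controller is $u=(K-K_h)y$. Let $\|\xi\|_P^2=\dot q^\top M\dot q+q^\top K_hq$. In (14b), the final velocity cancels and the quadratic part in $\delta$ is $-\delta^\top K_h\delta$, so the supremum is finite. Substituting $u_h=(K-K_h)q(0)$ in (24) gives

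$$
\int_0^hs_c=\|\xi(h)\|_P^2-\|\xi(0)\|_P^2+\|\delta\|_{K_h}^2+2\int_0^h\|\dot q-\delta/h\|_D^2\,dt.\tag{25}
$$

This implies (14a), and Theorem 3.1 gives dissipativity.

Suppose that $\mathcal A$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$, and consider the complex free solution starting at an eigenvector. Then $(q(0),\dot q(0))\ne0$, since otherwise $\xi(h)=0$. Applying (25) to the real and imaginary parts gives $|\lambda|=1$, $\delta=0$ and $D\dot q\equiv0$. The position samples are thus constant, and so is $u_h$ for $t>0$.

The velocity $p=\dot q$ now satisfies $M\ddot p+Kp=0$ and $p(t+h)=\lambda p(t)$. Its extension to $\mathbb R$ is bounded, so it is a finite sum $\sum_\omega\phi_\omega e^{\mathrm i\omega t}$ over distinct real $\omega$, with

$$
e^{\mathrm i\omega h}=\lambda,\qquad K\phi_\omega=\omega^2M\phi_\omega,\qquad D\phi_\omega=0.
$$

If $\lambda=\pm1$, condition (b) leaves only $\omega=0$, and $\delta=0$ removes that term. Otherwise, the frequencies are nonzero and have distinct squares, so the nonzero $\phi_\omega$ are linearly independent. Then $0=\delta=(\lambda-1)\sum_\omega\phi_\omega/(\mathrm i\omega)$ forces all of them to vanish.

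In both cases $\dot q\equiv0$. Equation (23) then gives $K_hq(0)=0$, which is a contradiction. $\square$

For one degree of freedom with damping $d>0$ and negative stiffness $-\kappa<0$, the condition is $\kappa h<2d$. This agrees with the limit $2d/h$ on virtual stiffness of Colgate and Schenkel (1997), and shows that no linear dynamic controller enlarges the range of sampling periods. If $K\succ0$, no physical damping is needed, provided that (b) holds.

### 4.2 Application to a Free Mass

Consider $\dot p=w_c+u_h$ with a zero-order hold, $y[k]=p(t_k)$, $s_d=0$ and $s_c=2w_cp+\varepsilon w_c^2$.

For $\varepsilon=0$, one reduction gives the flow $\dot u_h=0$ with input $p$ and $\tilde s=-2u_hp$. This flow has $\Lambda=0$ and $G=-1$, so (6) fails. No controller achieves passivity, for any $h>0$.

For $\varepsilon>0$, take $u=-\kappa y$ with $\kappa>0$, and $\|\xi\|_P^2=p^2$. Along the flow,

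$$
p(h)^2-p(0)^2-\int_0^hs_c=2u_h\int_0^hp\,dt-\varepsilon\|w_c\|_{\mathcal L_2}^2.
$$

The right-hand side is bounded above in $w_c$, which gives admissibility and (14b). For $u_h=-\kappa p(0)$, its maximum is

$$
\Big(\frac{\kappa^2h^3}{3\varepsilon}-\kappa h(2-\kappa h)\Big)p(0)^2.
$$

For small $\kappa$, this is nonpositive and $|1-\kappa h|<1$, so the loop is dissipative and GES. The synthesis problem is thus solvable for every $\varepsilon>0$ and unsolvable for $\varepsilon=0$. Feasibility of the perturbed regular problems does not decide the singular one.

## 5 Conclusion

In this paper, we have characterized when a periodically sampled linear plant can be made exponentially stable and dissipative by a finite-order linear time-invariant controller. The result holds for every quadratic supply that is concave in the output, with nonnegative and locally bounded storage functions. It needs neither a positive definite disturbance weight nor a strictness margin, and it shows that controllers of at most the plant order and periodic quadratic storage functions suffice. The test involves rank decisions, and the LMIs need not be strictly feasible, so a reliable floating-point implementation requires further work. Supplies that are not concave in the output and aperiodic sampling are not covered.
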